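# A Short Proof of the Convergence of Double Projection Iterations for Tensor CP-Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Huang, Yao and Yu (2026) estimate the loadings of a tensor CP-factor model by double projection iterations. Their main theorem gives the convergence rate of this algorithm when the factors may be correlated and weak, and the loadings may be sparse and far from orthogonal. We give a short proof of that theorem under the original assumptions. The error of an estimated factor series is measured in a single norm, and the second projection is treated as a linear functional. This gives one expansion of the update, valid uniformly near the true loadings. The convergence rate and the limiting distribution both follow from it. We also obtain the rate of the one-pass initial estimator by reducing it to an eigenproblem of fixed dimension.

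## 1 Introduction

The canonical polyadic (CP) factor model describes a tensor time series by a few scalar factors, each loading on a rank-one tensor. Its loadings are identified up to order and sign, but they need not be orthogonal, and the factors need not be uncorrelated. Han et al. (2024b) and Chen et al. (2026) analyse iterative projection estimators under restrictions on these two kinds of dependence. Chang et al. (2023) treat matrix time series by a generalized eigen-analysis.

Chang, Huang, Yao and Yu (2026), henceforth CHYY, allow both kinds of dependence for tensors of any order. Their algorithm first projects the data along the current loadings. It then regresses the lagged target factor on the other factors and uses the residual as an instrument. Their Theorem 2 gives the convergence rate of the iterations, Theorem 3 gives a limiting distribution, and Theorem 1 supplies an initial estimator. The proof of Theorem 2, the only one known to us, uses nine events and seven lemmas (L5–L11 of their supplement). Most of its length comes from expanding products of estimated factors term by term.

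We reprove Theorems 2 and 3 at full strength, using three devices.

* Every series formed by the algorithm is a combination of factors and rank-one projections of the errors. A weighted $\ell_1$ norm of the coefficients controls all its sample moments, so the products need not be expanded.
* Covariance with the instrument is a linear functional. Applied to the whole error tensor, it produces one tensor whose spectral norm controls both the error term and the interference from the other factors.
* A deterministic inequality handles thresholding when the perturbation has one part small in $\ell_\infty$ and another small in $\ell_2$.

The overall plan, a net argument followed by a one-step error recursion, is that of CHYY and of Han et al. (2024a,b). We also take from CHYY the use of the orthogonality of the residual and the ratio form of the debiased estimator. Our norm is an atomic norm in the sense of Chandrasekaran et al. (2012). The thresholding inequality varies a standard argument; see Bickel and Levina (2008) and Rigollet and Hütter (2023). For completeness we also prove Theorem 1, using the matrix pencil reduction familiar from Leurgans et al. (1993). No lemma of CHYY is used. Beyond textbook facts, we quote only a Bernstein inequality and a central limit theorem for scalar mixing sequences.

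Sections 2 and 3 recall the model and the estimators. Section 4 states the results, and Section 5 comments on the argument. The supplementary material contains the complete proofs.

*Notation.* Write $[p]=\{1,\dots,p\}$. For a vector, $|\cdot|_q$ is the $\ell_q$ norm and $|\cdot|_0$ counts nonzero entries. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\sigma_i(\cdot)$ is the $i$-th largest singular value. If $A=(a_1,\dots,a_r)$ has full column rank, $a_i^+$ is the $i$-th column of $A(A^\top A)^{-1}$. The map $T_\delta$ sets to zero all entries of modulus less than $\delta$. The constant $C$ may change between occurrences. For series $x=(x_t)_{t\in[n]}$ and $y=(y_t)_{t\in[n]}$ with sample means $\bar x,\bar y$, put
$$\langle x,y\rangle_k=\frac1{n-k}\sum_{t=k+1}^n(x_t-\bar x)(y_{t-k}-\bar y),\qquad k\ge1,$$
$$\langle x,y\rangle_0=\frac1{n-1}\sum_{t=2}^n(x_t-\bar x)(y_t-\bar y),\qquad \langle x,y\rangle_*=\frac1{n-1}\sum_{t=1}^n(x_t-\bar x)(y_t-\bar y).$$
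One of the two arguments may be vector-, matrix- or tensor-valued. Replacing $\bar x,\bar y$ by $\mathbb E\bar x,\mathbb E\bar y$ defines $\langle x,y\rangle_k^\circ$.

## 2 Model

Fix $m\ge2$ and $r\ge1$. We observe
$$\mathcal Y_t=\sum_{i=1}^r w_if_{t,i}\,a_{i,1}\circ\cdots\circ a_{i,m}+\mathcal E_t\in\mathbb R^{d_1\times\cdots\times d_m},\qquad t\in[n],\tag{1}$$
where $|a_{i,j}|_2=1$ and $D_n=\prod_jd_j\ge2$. Write $\mathbf f_t=(f_{t,1},\dots,f_{t,r})^\top$ and $f_i=(f_{t,i})_{t\in[n]}$. The mode-$j$ matricization of (1) is
$$Y_{t,j}=\mathrm{Mat}_j(\mathcal Y_t)=\sum_{i=1}^rw_if_{t,i}\,a_{i,j}b_{i,j}^\top+E_{t,j},$$
where $b_{i,j}=a_{i,m}\otimes\cdots\otimes a_{i,j+1}\otimes a_{i,j-1}\otimes\cdots\otimes a_{i,1}$. Let $A_j=(a_{1,j},\dots,a_{r,j})$ and $B_j=(b_{1,j},\dots,b_{r,j})$.

**Assumption 1.** For all $i,s,t$, $\mathbb E\mathcal E_t=0$ and $\mathbb E(f_{t,i}\mathcal E_s)=0$. For $s\ne t$, $\mathbb E(\mathcal E_t\otimes\mathcal E_s)=0$.

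## 3 Methodology

All estimators in this section are due to CHYY. As in their theorems, the number of factors is correctly specified.

### 3.1 One-pass estimation

Let $\xi_t$ be a nonrandom linear combination of the entries of $\mathcal Y_t$, and fix $K\ge1$. For a given mode $j$, set $\tilde\Sigma_k=T_{\delta_1}(\langle Y_j,\xi\rangle_k)$. Let $\tilde Q$ contain the $r$ leading orthonormal eigenvectors of $\sum_{k=1}^K\tilde\Sigma_k^\top\tilde\Sigma_k$. The one-pass estimates are the unit eigenvectors of
$$\tilde{\mathbf K}_j=\tilde\Sigma_1\tilde Q(\tilde Q^\top\tilde\Sigma_2^\top\tilde\Sigma_2\tilde Q)^{-1}\tilde Q^\top\tilde\Sigma_2^\top\tag{2}$$
for its $r$ eigenvalues of largest modulus.

### 3.2 Double projection estimation

An update of mode $j$ takes as input a family of unit vectors $\{\tilde a_{\ell,j'}\}_{\ell\in[r],j'\in[m]}$. Form $\tilde b_{\ell,j}$, $\tilde b_{\ell,j}^+$ and $\tilde a_{\ell,j'}^+$ from this family, and put
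$$\tilde p_\ell=\tilde a_{\ell,m}^+\otimes\cdots\otimes\tilde a_{\ell,1}^+,\qquad \check f_{t,\ell}=\tilde p_\ell^\top\mathrm{vec}(\mathcal Y_t).$$
Let $\tilde f_\ell$ be $\check f_\ell$ centred at its sample mean and divided by $\langle\check f_\ell,\check f_\ell\rangle_*^{1/2}$. For each $i$, regress $\tilde f_{t-1,i}$ on $(\tilde f_{t,\ell})_{\ell\ne i}$ over $t=2,\dots,n$, without intercept, and call the residuals $\tilde\xi_{t-1,i}$. With $\bar Y_j=n^{-1}\sum_tY_{t,j}$, compute
$$S_{i,j}=\frac1{n-1}\sum_{t=2}^n(Y_{t,j}-\bar Y_j)\,\tilde b_{i,j}^+\,\tilde\xi_{t-1,i},\qquad i\in[r].\tag{3}$$
Then replace each $\tilde a_{i,j}$ by $T_{\delta_{2,j}}(S_{i,j})/|T_{\delta_{2,j}}(S_{i,j})|_2$.

A *sweep* updates the modes $1,\dots,m$ in turn. Write $\tilde a_{i,j}^{(v)}$ for the estimates after $v$ sweeps. The algorithm stops after $v_{\max}$ sweeps and returns $\hat a_{i,j}=\tilde a_{i,j}^{(v_{\max})}$.

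### 3.3 Inference procedure

With $S_{i,j}$ taken from the last sweep, the bias correction is
$$\hat\vartheta_{i,j}=\hat a_{i,j}-S_{i,j}/(\hat a_{i,j}^\top S_{i,j}).\tag{4}$$

## 4 Theoretical analysis

### 4.1 Assumptions

Assumptions and theorems are numbered as in CHYY. The constants below are positive and do not depend on $n$.

**Assumption 2.** For some $c_1\in(0,2]$, the bound $\mathbb P(|X|>x)\le C_1\exp(-C_2x^{c_1})$, $x>0$, holds when $X$ is $f_{t,i}$, $\xi_t$ or an entry of $\mathcal E_t$. Also $w_1\ge\dots\ge w_r\ge C_3$.

**Assumption 3.** The strong mixing coefficients of $(\mathbf f_t,\mathcal E_t)$ satisfy $\alpha(k)\le C_4\exp(-C_5k^{c_2})$ for some $c_2\in(0,1]$.

**Assumption 4.** The singular values of each $A_j$ lie in $[C_6^{-1},C_6]$, and $|a_{i,j}|_0\le s_j\le d_j$.

Let $g_{k,i}=w_i\mathbb E\langle f_i,\xi\rangle_k^\circ$ and $G_k=\mathrm{diag}(g_{k,1},\dots,g_{k,r})$. Stack the matrices $A_jG_kB_j^\top$, $k\in[K]$, vertically to form $H_j$. Put $\underline\sigma=\min_j\sigma_r(H_j)$ and $\bar\sigma=\max_j\sigma_1(H_j)$.

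**Assumption 5.** $\underline\sigma\ge C_7$ and $n^{-1/2}\bar\sigma w_1\ll\underline\sigma^2$.

**Assumption 6.** The ratios $\bar\lambda_i=g_{1,i}/g_{2,i}$ are bounded, and are bounded away from zero and from each other. Also $\min_i|g_{2,i}|\ge C_8\underline\sigma$.

**Assumption 7.** The tail bound of Assumption 2 holds for $X=u^\top\mathrm{vec}(\mathcal E_t)$, for every nonrandom unit vector $u$.

### 4.2 Theoretical guarantees

Define $\tilde c=(1+2/c_1+1/c_2)^{-1}$, $c=\tilde c/(2-\tilde c)$ and $\Delta_n=\{n^{-1}(\prod_js_j)\log D_n\}^{1/2}$. For a sufficiently large constant $C_*$, take
$$\delta_1=C_*(n^{-1}\log D_n)^{1/2},\qquad\delta_{2,j}=C_*(n^{-1}\log d_j)^{1/2}.$$

**Theorem 1.** *Suppose that Assumptions 1–6 hold, $\bar\sigma\Delta_n\ll\underline\sigma^2$ and $\log D_n\ll n^c$. For each $j$, with probability tending to one, $\tilde{\mathbf K}_j$ has exactly $r$ nonzero eigenvalues. They are real and simple, and equal $\bar\lambda_i+o_p(1)$, $i\in[r]$. Up to sign, the unit eigenvector for the $i$-th of these is within $O_p(\Delta_n/\underline\sigma)$ of $a_{i,j}$.*

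Thus ordering the eigenvalues by signed value labels the factors consistently across modes. CHYY order them by modulus, which does the same when the $|\bar\lambda_i|$ are separated.

The main theorem requires population versions of the objects in Section 3.2. Let $p_\ell=a_{\ell,m}^+\otimes\cdots\otimes a_{\ell,1}^+$, and define the series $x_\ell$ by
$$x_{t,\ell}=\omega_\ell^{-1}\{w_\ell f_{t,\ell}+p_\ell^\top\mathrm{vec}(\mathcal E_t)\},$$
where $\omega_\ell>0$ is chosen so that $n^{-1}\sum_t\mathbb E(x_{t,\ell}-\bar x_\ell)^2=1$. Set $\bar\varphi_{i,i}=1$, and let the other $\bar\varphi_{i,\ell}$ solve
$$\mathbb E\langle x_{\ell'},x_i\rangle_1+\sum_{\ell\ne i}\bar\varphi_{i,\ell}\,\mathbb E\langle x_{\ell'},x_\ell\rangle_0=0,\qquad\ell'\ne i.\tag{5}$$
The quantities called $\sigma_{f_i,\xi_i}$ and $\gamma_{\max}$ by CHYY are
$$\varsigma_i=\mathbb E\langle f_i,x_i\rangle_1+\sum_{\ell\ne i}\bar\varphi_{i,\ell}\,\mathbb E\langle f_i,x_\ell\rangle_0,\qquad\gamma=\max_{i\ne\ell}|\mathbb E\langle f_i,f_\ell\rangle_1|.$$
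Empty sums and maxima are zero, which covers $r=1$. Finally, let $\Upsilon_0=n^{-1}\sum_t\mathbb E\{(\mathbf f_t-\bar{\mathbf f})(\mathbf f_t-\bar{\mathbf f})^\top\}$, $\rho=w_1/w_r$, and
$$L_n=\Big(\frac{\sum_jd_j\log d_j}n\Big)^{1/2}+\frac{(\sum_jd_j)^{1/\tilde c}}n,\qquad\Phi_n=\max_j\frac1{w_r}\Big(\frac{s_j\log d_j}n\Big)^{1/2},\qquad\Psi_n=\Phi_n+\frac\gamma{w_r^2}.$$

**Theorem 2 (main theorem).** *Suppose that Assumptions 1–4 and 7 hold, $D_n\to\infty$, $\max_j\log d_j\ll n^c$, the eigenvalues of $\Upsilon_0$ lie in $[C_9^{-1},C_9]$, and*
$$\frac{w_1}{w_r^2}\Big(\frac\gamma{w_r}+\frac1{w_r\sqrt n}+L_n\Big)\ll1,\qquad\min_i|\varsigma_i|\ge C_9^{-1}.\tag{6}$$
*Suppose that $\rho\max_{i,j}|\tilde a^{(0)}_{\pi(i),j}-\tilde\kappa_{i,j}a_{i,j}|_2=o_p(1)$ for a permutation $\pi$ and signs $\tilde\kappa_{i,j}$. If $v_{\max}\gtrsim-\log\Psi_n$, then*
$$\max_{i,j}|\hat a_{\pi(i),j}-\kappa_{i,j}a_{i,j}|_2=O_p(\Psi_n),\qquad\text{where }\kappa_{i,j}=\tilde\kappa_{i,j}\,\mathrm{sgn}(\varsigma_i)^{v_{\max}}.$$

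To describe the limiting distribution, put
$$\mathcal Z_{i,i}=\langle\mathcal E,x_i\rangle_1,\qquad\mathcal Z_{i,\ell}=\langle\mathcal E,x_\ell\rangle_0-\mathbb E\langle\mathcal E,x_\ell\rangle_0\quad(\ell\ne i).$$
For given $(i,j)$ and a nonrandom unit vector $h\in\mathbb R^{d_j}$, let
$$z_\ell=\mathrm{Mat}_j(\mathcal Z_{i,\ell})\,b_{i,j}^+,\qquad U=\varsigma_i^{-1}h^\top(I-a_{i,j}a_{i,j}^\top)\sum_{\ell=1}^r\bar\varphi_{i,\ell}z_\ell,\qquad\Omega_n=\frac{\gamma+n^{-1/2}}{w_r}+\rho L_n\Phi_n.$$

**Theorem 3.** *Under the conditions of Theorem 2,*
$$w_ih^\top(\hat a_{\pi(i),j}-\kappa_{i,j}a_{i,j}-\hat\vartheta_{\pi(i),j})=\kappa_{i,j}U+O_p(\Omega_n)+o_p(n^{-1/2}).\tag{7}$$
*If also $n\,\mathrm{Var}(U)\to\tau^2>0$ and $\Omega_n\ll n^{-1/2}$, then $\sqrt n\,\tau^{-1}\kappa_{i,j}$ times the left side of (7) converges in distribution to $\mathcal N(0,1)$. When $\kappa_{i,j}$ is nonrandom, as in the formulation of CHYY, this last factor $\kappa_{i,j}$ can be omitted.*

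## 5 Discussion

The proof shows where the two terms of $\Psi_n$ come from. The term $\Phi_n$ is the cost of thresholding the vectors $z_\ell$, which do not depend on the iterate. The term $\gamma/w_r^2$ arises because the instrument contains contemporaneous errors with weight $O(\gamma/w_r)$, while the signal has size at least of order $w_r$. The error inherited from the previous iterate is multiplied by $o_p(1)$. The resulting bound (S.13) is uniform in the number of sweeps, so it also covers data-dependent stopping after $c_0\log(1/\Psi_n)$ sweeps, for any fixed $c_0>0$.

---

# Supplementary Material

Section A proves the theorems from three lemmas, and Section B proves the lemmas. The proofs of Theorems 2 and 3 do not use Section A.1.

## A Proofs of Theorems 1–3

Let $\eta(u)=(u/n)^{1/2}+u^{1/\tilde c}/n$. We use the following tail condition on a random variable $Z$:
$$\mathbb P\{|Z|>C\eta(u)\}\le Ce^{-u}\quad\text{for all }u\ge1.\tag{S.1}$$
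Since $n^{-1/2}\le\eta(u)\le2u^{1/\tilde c}n^{-1/2}$, this condition is preserved by adding a constant of order $n^{-1/2}$, and it implies $\mathbb EZ^4\le Cn^{-2}$.

Call a scalar series $x$ *regular* if $x_t$ is a nonrandom linear combination of the entries of $(\mathbf f_t,\mathcal E_t)$ and $\mathbb P(|x_t|>u)\le C\exp(-u^{c_1}/C)$ for all $t$ and $u>0$.

**Lemma A1.** *Let Assumption 3 hold, let $x,y$ be regular, and fix $k\in\{*,0,1,2,\dots\}$. Then $\langle x,y\rangle_k-\mathbb E\langle x,y\rangle_k$ satisfies (S.1), and $\mathbb E|\langle x,y\rangle_k-\langle x,y\rangle_k^\circ|^2\le Cn^{-2}$. The constants depend only on $k$ and on the tail and mixing constants.*

**Lemma A2.** *Let $z_1,\dots,z_r$ be random vectors in $\mathbb R^d$ whose coordinates satisfy (S.1), with $\log d\ll n^c$. Fix $C'>0$, and let $\delta=C_*(n^{-1}\log d)^{1/2}$ with $C_*$ sufficiently large. There is a variable $W=O_p(n^{-1/2})$ such that, simultaneously for all $\mu,R\in\mathbb R^d$ and all $|\psi_\ell|\le C'$,*
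$$\Big|T_\delta\Big(\mu+\sum_\ell\psi_\ell z_\ell+R\Big)-\mu\Big|_2\le2\delta|\mu|_0^{1/2}+2|R|_2+W.$$

We also note that $B_j$ consists of $r$ distinct columns of the Kronecker product of the $A_{j'}$, $j'\ne j$. Its singular values therefore lie in $[C_6^{1-m},C_6^{m-1}]$.

### A.1 Proof of Theorem 1

Drop the index $j$, and measure matrix remainders in spectral norm. The hypotheses give $\Delta_n+w_1n^{-1/2}\ll\underline\sigma$. We have
$$\langle Y,\xi\rangle_k=A\hat G_kB^\top+\langle E,\xi\rangle_k,\qquad\hat G_k=\mathrm{diag}(w_i\langle f_i,\xi\rangle_k)=G_k+o_p(\underline\sigma),$$
by Lemma A1. The first matrix has at most $r\prod_js_j$ nonzero entries. The entries of the second satisfy (S.1), because $\mathbb E\langle E,\xi\rangle_k^\circ=0$ for $k\ge1$. Lemma A2, applied to the vectorized matrices, gives
$$\tilde\Sigma_k=A\hat G_kB^\top+O_p(\Delta_n).\tag{S.2}$$

Stack $\tilde\Sigma_1,\dots,\tilde\Sigma_K$ to form $\tilde H$, and let $P=\tilde Q\tilde Q^\top$. As $H$ has rank $r$,
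$$\|H(I-P)\|_2\le\|\tilde H-H\|_2+\sigma_{r+1}(\tilde H)\le2\|\tilde H-H\|_2=o_p(\underline\sigma).$$
The matrices $H$ and $B^\top$ have the same row space, and $\sigma_r(H)\ge\underline\sigma$. Hence $\|B^\top(I-P)\|_2=o_p(1)$, so $\|(B^\top\tilde Q)^{-1}\|_2=O_p(1)$.

Put $X_k=\tilde\Sigma_k\tilde Q(\hat G_2B^\top\tilde Q)^{-1}$ and $\epsilon=\Delta_n/\underline\sigma$. By Assumption 6, the diagonal matrix $\hat D=\hat G_1\hat G_2^{-1}$ equals $\mathrm{diag}(\bar\lambda_i)+o_p(1)$. By (S.2) and (2),
$$X_1=A\hat D+O_p(\epsilon),\qquad X_2=A+O_p(\epsilon),\qquad\tilde{\mathbf K}=X_1(X_2^\top X_2)^{-1}X_2^\top.$$
Thus $\tilde{\mathbf K}$ has the same nonzero eigenvalues as the real $r\times r$ matrix
$$J=(X_2^\top X_2)^{-1}X_2^\top X_1=\hat D+O_p(\epsilon).$$
With probability tending to one, the Gershgorin discs of $J$ are disjoint and exclude zero. Each then contains one eigenvalue, which must be real. Let $Ju=\lambda u$ with $|u|_2=1$ and $\lambda$ in the $i$-th disc. Row $\ell\ne i$ gives $(\lambda-\hat D_{\ell\ell})u_\ell=O_p(\epsilon)$, so $u_\ell=O_p(\epsilon)$. The corresponding eigenvector of $\tilde{\mathbf K}$ is $X_1u=\pm\hat D_{ii}a_i+O_p(\epsilon)$. Normalizing it completes the proof. $\square$

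### A.2 Proof of Theorem 2

Step 1 bounds sample moments, Step 2 expands one update, and Step 3 iterates. Relabel so that $\pi$ is the identity. By (6), $s_j\le d_j$ and $D_n\to\infty$,
$$L_n/w_r\to0,\qquad n^{-1/2}\lesssim w_r\Phi_n\le L_n,\qquad\rho\Psi_n\to0.\tag{S.3}$$
We write $X\preceq Y$ if there is a variable $C_n=O_p(1)$ such that, with probability tending to one, $X\le C_nY$ *simultaneously* for all coefficients and inputs under consideration. The $o_p(1)$ terms are uniform in the same sense. We use $w_r\ge C_3$ without comment.

#### A.2.1 Step 1: A norm that controls sample moments

A *unit product* is a Kronecker product of unit vectors, one from each mode involved. For a tensor $\mathcal T$, let $\|\mathcal T\|$ be the supremum of $|u^\top\mathrm{vec}(\mathcal T)|$ over unit products $u$. Let $|q|_{\rm nuc}$ be the infimum of $\sum_s|\lambda_s|$ over finite representations $q=\sum_s\lambda_su_s$ by unit products. For $q$ of the appropriate dimension,
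$$|q^\top\mathrm{vec}(\mathcal T)|\le|q|_{\rm nuc}\|\mathcal T\|,\qquad|\mathrm{Mat}_j(\mathcal T)q|_2\le|q|_{\rm nuc}\|\mathcal T\|.\tag{S.4}$$

Let $\mathcal F=\{f_1,\dots,f_r\}$, and let $\mathcal G$ be the set of series $u^\top\mathrm{vec}(\mathcal E_t)$ with $u$ a unit product. All these series are regular.

**Lemma A3.** *For $k\in\{*,0,1\}$, $\ \sup_{x,y\in\mathcal F\cup\mathcal G}|\langle x,y\rangle_k-\mathbb E\langle x,y\rangle_k|=O_p(L_n)$.*

Take $f,f'\in\mathcal F$ and $e,e'\in\mathcal G$. All the expectations in Lemma A3 are bounded. Assumption 1 gives $\mathbb E\langle f,e\rangle_k=\mathbb E\langle e,f\rangle_k=0$ and $\mathbb E\langle e,e'\rangle_1=O(n^{-1})$. By Lemmas A1 and A3,
$$|\langle f,f'\rangle_k|\preceq1,\qquad|\langle f,e\rangle_k|+|\langle e,f\rangle_k|+|\langle e,e'\rangle_1|\preceq L_n,\qquad|\langle e,e'\rangle_k|\preceq1+L_n.$$
Identify a series $y_t=\alpha^\top\mathbf f_t+q^\top\mathrm{vec}(\mathcal E_t)$ with its coefficients, which may depend on the data, and define
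$$N(y)=|\alpha|_1+w_r|q|_{\rm nuc}.$$
Bilinearity and $L_n/w_r\to0$ give, for $k\in\{*,0,1\}$,
$$\begin{gathered}|\langle y,y'\rangle_k|\preceq N(y)N(y'),\\ \|\langle\mathcal E,y\rangle_1\|+\|\langle y,\mathcal E\rangle_1\|\preceq L_nN(y),\qquad\|\langle\mathcal E,y\rangle_0\|\preceq(L_n+w_r^{-1})N(y).\end{gathered}\tag{S.5}$$

Next consider the series $x_\ell$. We have $|p_\ell|_{\rm nuc}\le C$ and $0\le\omega_\ell^2-w_\ell^2[\Upsilon_0]_{\ell\ell}\le C$. Hence $\omega_\ell\asymp w_\ell$, and $x_\ell$ is regular with $N(x_\ell)\le C$. Lemma A3 and the expectations just listed yield
$$\|\mathcal Z_{i,\ell}\|\preceq L_n,\qquad\|\mathbb E\langle\mathcal E,x_\ell\rangle_0\|\le C/w_r,\qquad\max_{\ell\ne i}|\mathbb E\langle x_\ell,x_i\rangle_1|\le C(\gamma+n^{-1}).\tag{S.6}$$
With $D=\mathrm{diag}(w_\ell/\omega_\ell)$, the matrix $(\mathbb E\langle x_\ell,x_{\ell'}\rangle_0)$ is the sum of $D\Upsilon_0D$, a positive semidefinite matrix and a term of order $n^{-1}$. Its eigenvalues are therefore bounded away from zero. In particular, (5) has a unique solution, and $\bar\varphi_{i,\ell}$ and $\varsigma_i$ are bounded.

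#### A.2.2 Step 2: Expansion of one update

Choose nonrandom $\varepsilon_n\to0$ so slowly that $\rho\Psi_n\ll\varepsilon_n$ and the initial error is at most $\varepsilon_n/\rho$ with probability tending to one. Consider all inputs with
$$\theta:=\max_{\ell,j'}|\tilde a_{\ell,j'}-a_{\ell,j'}|_2\le\varepsilon_n/\rho,$$
and put $\Omega(\theta)=(\gamma+n^{-1/2})/w_r+L_n\theta+w_1\theta^2$. Fix $(i,j)$. We show that, uniformly over these inputs,
$$\begin{gathered}S_{i,j}=\beta a_{i,j}+\sum_\ell\psi_\ell z_\ell+R,\\ \beta/w_i=\varsigma_i+o_p(1),\qquad\psi_\ell=\bar\varphi_{i,\ell}+o_p(1),\qquad|R|_2\preceq\Omega(\theta).\end{gathered}\tag{S.7}$$

*The estimated factors.* The Gram matrices of $A_{j'}$ and $B_j$ are well conditioned, so passing to the input changes their inverses by $O(\theta)$. In particular, $|\tilde a_{\ell,j'}^+-a_{\ell,j'}^+|_2\le C\theta$. Write $b_{i,j}^+=\sum_\ell[(B_j^\top B_j)^{-1}]_{\ell i}b_{\ell,j}$. Changing one Kronecker factor at a time gives
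$$|b_{i,j}^+|_{\rm nuc}\le C,\qquad|\tilde b_{i,j}^+-b_{i,j}^+|_{\rm nuc}+|\tilde p_\ell-p_\ell|_{\rm nuc}\le C\theta.\tag{S.8}$$
Let $M_{\ell\ell'}=\prod_{j'}a_{\ell',j'}^\top\tilde a_{\ell,j'}^+$, so that
$$\check f_{t,\ell}=\sum_{\ell'}M_{\ell\ell'}w_{\ell'}f_{t,\ell'}+\tilde p_\ell^\top\mathrm{vec}(\mathcal E_t).$$
Here $M_{\ell\ell}=1+O(\theta)$, and $M_{\ell\ell'}=O(\theta^2)$ for $\ell'\ne\ell$ because $m\ge2$. Set $\tilde x_\ell=\check f_\ell/(\omega_\ell M_{\ell\ell})$. With this scaling, $f_\ell$ cancels from $\tilde x_\ell-x_\ell$. The coefficients $(\alpha,q)$ of that difference therefore satisfy
$$|\alpha|_1\le C\rho\theta^2,\qquad|q|_{\rm nuc}\le C\theta/w_r,\qquad\text{so}\qquad N(\tilde x_\ell-x_\ell)\le C\theta.\tag{S.9}$$

*The instrument.* For any series $y$, put
$$\Lambda(y)=\langle y,\tilde x_i\rangle_1+\sum_{\ell\ne i}\varphi_\ell\langle y,\tilde x_\ell\rangle_0,$$
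where the $\varphi_\ell$ solve the normal equations $\Lambda(\tilde x_{\ell'})=0$, $\ell'\ne i$. Set $\varphi_i=1$ and $\nu=\langle\tilde x_i,\tilde x_i\rangle_*^{1/2}$. Rescaling regressors does not change a residual, so (3) reads
$$\nu S_{i,j}=\Lambda(Y_j)\,\tilde b_{i,j}^+.$$

By (S.5), (S.9) and Lemma A1, each sample moment of the $\tilde x_\ell$ and $f_\ell$ is within $o_p(1)$ of the corresponding expected moment of the $x_\ell$ and $f_\ell$. So the matrix of the normal equations has a bounded inverse with probability tending to one, and comparison with (5) gives
$$\nu=1+o_p(1),\qquad\varphi_\ell=\bar\varphi_{i,\ell}+o_p(1),\qquad\Lambda(f_i)=\varsigma_i+o_p(1),\qquad|\Lambda(f_\ell)|\preceq1.\tag{S.10}$$
For the right-hand sides of the normal equations, write
$$\langle\tilde x_\ell,\tilde x_i\rangle_1=\langle x_\ell,x_i\rangle_1+\langle\tilde x_\ell-x_\ell,\tilde x_i\rangle_1+\langle x_\ell,\tilde x_i-x_i\rangle_1.$$
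Bound the first term by (S.6) and Lemma A1. In the other two, apply the first bound of (S.5) to the factor part in (S.9), and the second bound to the error part. This gives
$$\max_{\ell\ne i}|\varphi_\ell|\preceq\gamma+n^{-1/2}+\rho\theta^2+L_n\theta/w_r.\tag{S.11}$$

*The errors.* By definition,
$$\Lambda(\mathcal E)-\sum_\ell\varphi_\ell\mathcal Z_{i,\ell}=\langle\mathcal E,\tilde x_i-x_i\rangle_1+\sum_{\ell\ne i}\varphi_\ell\big\{\langle\mathcal E,\tilde x_\ell-x_\ell\rangle_0+\mathbb E\langle\mathcal E,x_\ell\rangle_0\big\}.$$
Therefore (S.5), (S.6) and (S.9)–(S.11) imply
$$\Big\|\Lambda(\mathcal E)-\sum_\ell\varphi_\ell\mathcal Z_{i,\ell}\Big\|\preceq L_n\theta+w_r^{-1}\max_{\ell\ne i}|\varphi_\ell|\preceq\Omega(\theta),\qquad\|\Lambda(\mathcal E)\|\preceq L_n+\Omega(\theta).\tag{S.12}$$

*The other factors.* Put $\zeta_\ell=w_\ell\Lambda(f_\ell)$, so that $|\zeta_\ell|\preceq w_1$. For $\ell\ne i$, the normal equation $\Lambda(\check f_\ell)=0$ says
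$$M_{\ell\ell}\zeta_\ell=-\sum_{\ell'\ne\ell}M_{\ell\ell'}\zeta_{\ell'}-\tilde p_\ell^\top\mathrm{vec}\{\Lambda(\mathcal E)\}.$$
Hence $|\zeta_\ell|\preceq w_1\theta^2+\|\Lambda(\mathcal E)\|\preceq L_n+\Omega(\theta)$ for $\ell\ne i$.

Finally, the model gives
$$\nu S_{i,j}=\sum_\ell\zeta_\ell(b_{\ell,j}^\top\tilde b_{i,j}^+)\,a_{\ell,j}+\mathrm{Mat}_j\{\Lambda(\mathcal E)\}\,\tilde b_{i,j}^+.$$
By (S.8), $b_{\ell,j}^\top\tilde b_{i,j}^+$ is $1+O(\theta)$ for $\ell=i$ and $O(\theta)$ otherwise. The terms with $\ell\ne i$ thus have norm $\preceq\theta\{L_n+\Omega(\theta)\}\preceq\Omega(\theta)$. By (S.4), (S.8) and (S.12), the last term differs from $\sum_\ell\varphi_\ell z_\ell$ by a vector of norm $\preceq\Omega(\theta)$. In view of (S.10), this proves (S.7) with $\beta=\zeta_ib_{i,j}^\top\tilde b_{i,j}^+/\nu$ and $\psi_\ell=\varphi_\ell/\nu$.

#### A.2.3 Step 3: Iterating the expansion

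The coordinates of $E_{t,j}b_{i,j}^+$ are regular by Assumption 7. The coordinates of $z_\ell$ have mean $O(n^{-1})$ by Assumption 1, so they satisfy (S.1) by Lemma A1. By (S.7), the $\psi_\ell$ are bounded by a nonrandom constant with probability tending to one. Lemma A2 and (S.3) now give
$$\frac{|T_{\delta_{2,j}}(S_{i,j})-\beta a_{i,j}|_2}{|\beta|}\preceq\frac{\delta_{2,j}\sqrt{s_j}+n^{-1/2}+\Omega(\theta)}{w_r}\preceq\Psi_n+\chi_n\theta,$$
where $\chi_n=L_n/w_r+\varepsilon_n\to0$. In particular, the thresholded vector is nonzero with probability tending to one. Normalizing it at most doubles this relative error. So, for some $C_n=O_p(1)$ common to all inputs and all $(i,j)$, the updated vector lies within
$$C_n\max(\Psi_n,\chi_n\theta)$$
of $\mathrm{sgn}(\varsigma_i)a_{i,j}$.

Now consider signs. Reversing one input vector $\tilde a_{\ell,j'}$ reverses $\check f_\ell$, and also reverses $\tilde b_{\ell,j}^+$ if $j'\ne j$. By (3), this reverses $S_{i,j}$ if $(\ell,j')=(i,j)$, and leaves it unchanged otherwise. The bound therefore applies to inputs of arbitrary signs, with errors measured after aligning signs. Each update multiplies the sign attached to $a_{i,j}$ by $\mathrm{sgn}(\varsigma_i)$.

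Fix any $c_0>0$, and let $t_v=\max(C_n\Psi_n,\,e^{-v/c_0}\varepsilon_n/\rho)$. With probability tending to one, $C_n\chi_n\le e^{-1/c_0}$, $t_0=\varepsilon_n/\rho$, and the initial error is at most $t_0$. An update with input error at most $t_{v-1}$ then has output error at most $t_v\le t_{v-1}$. By induction, every input in sweep $v$ has error at most $t_{v-1}$, so Step 2 applies to it, and every output has error at most $t_v$. Consequently,
$$\sup_{v\ge c_0\log(1/\Psi_n)}\ \max_{i,j}\big|\tilde a_{i,j}^{(v)}-\tilde\kappa_{i,j}\,\mathrm{sgn}(\varsigma_i)^va_{i,j}\big|_2=O_p(\Psi_n).\tag{S.13}$$
This proves Theorem 2. $\square$

### A.3 Proof of Theorem 3

Again take $\pi$ to be the identity. Write $a=a_{i,j}$, $a'=\kappa_{i,j}\hat a_{i,j}$ and $S=S_{i,j}$. By (4),
$$\kappa_{i,j}(\hat a_{i,j}-\hat\vartheta_{i,j})-a=\frac{(I-aa'^\top)S}{a'^\top S}.\tag{S.14}$$
The right side does not depend on the sign of $S$, so we may align the signs of the input that produced $S$. Since $\Psi_n\to0$, (S.13) with a smaller $c_0$ applies to sweep $v_{\max}-1$ as well. Thus (S.7) holds with $\theta=O_p(\Psi_n)$.

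Put $z=\sum_\ell\psi_\ell z_\ell$. Then $|z|_2=O_p(L_n)$ by (S.4), (S.6) and (S.8). Since $1-a'^\top a=|a'-a|_2^2/2$,
$$(I-aa'^\top)S=(I-aa^\top)z+\tfrac12\beta|a'-a|_2^2\,a-a(a'-a)^\top z+(I-aa'^\top)R.$$
By Theorem 2, the last three terms have norm $O_p\{\Omega(\Psi_n)\}$. By (S.3),
$$L_n\Psi_n+w_1\Psi_n^2\le(L_n+2w_1\Phi_n)\Phi_n+\frac\gamma{w_r}\Big(\frac{L_n}{w_r}+\frac{2\rho\gamma}{w_r^2}\Big)\lesssim\rho L_n\Phi_n+\frac\gamma{w_r}.$$
So $\Omega(\Psi_n)\lesssim\Omega_n\ll w_r$, and $a'^\top S=w_i\{\varsigma_i+o_p(1)\}$.

The series $e_t=h^\top(I-aa^\top)E_{t,j}b_{i,j}^+$ is regular. Hence $h^\top(I-aa^\top)z_\ell=O_p(n^{-1/2})$ by Lemma A1 and Assumption 1. It follows that $h^\top(I-aa^\top)z=\varsigma_iU+o_p(n^{-1/2})$ and $U=O_p(n^{-1/2})$. Substitution in (S.14) proves (7).

For the limit law, set
$$V_t=\varsigma_i^{-1}e_t\Big\{x_{t-1,i}-\mathbb E\bar x_i+\sum_{\ell\ne i}\bar\varphi_{i,\ell}(x_{t,\ell}-\mathbb E\bar x_\ell)\Big\},\qquad\bar V=\frac1{n-1}\sum_{t=2}^n(V_t-\mathbb EV_t).$$
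Since $\mathbb E\langle e,x_i\rangle_1^\circ=0$, Lemma A1 gives $\mathbb E(U-\bar V)^2=O(n^{-2})$. Hence $n\,\mathrm{Var}(\bar V)\to\tau^2$.

Like CHYY, we use the following consequence of Ekström (2014, Theorem 1). Suppose that, for some $\epsilon>0$, a centred triangular array has bounded moments of order $2+\epsilon$ and row mixing coefficients with $\sup_n\sum_k(k+1)^2\alpha_n(k)^{\epsilon/(4+\epsilon)}<\infty$. If $\sqrt n$ times the row mean has variance tending to $\tau^2>0$, then it converges in distribution to $\mathcal N(0,\tau^2)$.

The $V_t$ have bounded moments of every order, and mixing coefficients at most $\alpha(k-1)$ for $k\ge2$. Thus $\sqrt n\,U\to\mathcal N(0,\tau^2)$ in distribution, and (7) completes the proof. $\square$

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A1

Let $V_t$ be centred, with $\mathbb P(|V_t|>u)\le C\exp(-u^{c_1/2}/C)$ and mixing coefficients at most $C\exp(-k^{c_2}/C)$. Put $b=(2/c_1+1/c_2)^{-1}$. Theorem 1 and Remarks 1–3 of Merlevède et al. (2011) give, for $n\ge4$ and $s\ge\sqrt n$,
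$$\mathbb P\Big(\Big|\sum_{t=1}^nV_t\Big|\ge s\Big)\le n\exp(-s^b/C)+2\exp\{-s^2/(Cn)\}.$$
The factor $n\le s^2$ can be absorbed into the first exponential by changing constants. As $b>\tilde c$, taking $s=Cn\eta(u)$ shows that the average of the $V_t$ satisfies (S.1). After centring, this applies to $x_t$, $y_t$, their squares and their lagged products.

Subtracting bounded constants, assume $\mathbb E\bar x=\mathbb E\bar y=0$. Then $\langle x,y\rangle_k^\circ-\mathbb E\langle x,y\rangle_k^\circ$ satisfies (S.1). The difference $\langle x,y\rangle_k-\langle x,y\rangle_k^\circ$ is a combination, with bounded coefficients, of three products $\mu\mu'$. Each factor $\mu$ is an average of $x_t$ or $y_t$ over an interval omitting boundedly many points of $[n]$. So $\mathbb E\mu=O(n^{-1})$, and $\mu$ satisfies (S.1). This gives $\mathbb E\mu^4\le Cn^{-2}$ and the second assertion.

By Jensen's inequality, $\mu^2$ is at most the corresponding average of squares. Outside an event of probability $Ce^{-u}$, therefore,
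$$\mu^2\le C\min\{\eta(u)^2,\,1+\eta(u)\}\le2C\eta(u).$$
So the products $\mu\mu'$ also satisfy (S.1). Their means are $O(n^{-1})$, and the first assertion follows. $\square$

### B.2 Proof of Lemma A2

Let $\delta'=\delta/(2rC')$, and put
$$z=\sum_\ell\psi_\ell\{z_\ell-T_{\delta'}(z_\ell)\},\qquad R'=R+\sum_\ell\psi_\ell T_{\delta'}(z_\ell).$$
The vector being thresholded is $\mu+z+R'$, and $|z|_\infty\le\delta/2$. At a coordinate $p$ with $\mu_p\ne0$, the error is at most $3\delta/2+|R'_p|$. If $\mu_p=0$, the error is zero unless $|z_p+R'_p|\ge\delta$. In that case $|z_p|\le|R'_p|$, and the error is at most $2|R'_p|$. This proves the inequality with $W=2C'\sum_\ell|T_{\delta'}(z_\ell)|_2$.

For $1\le u\le n^c$ we have $\eta(u)\le2(u/n)^{1/2}$. If $d\ge2$ and $C_*$ is large, a union bound with $u=2\log d$ gives $\mathbb P\{T_{\delta'}(z_\ell)\ne0\}\le C/d$. This bound is trivial for $d=1$. Also $\mathbb E|z_\ell|_2^2\le Cd/n$. Hence, for every $s>0$,
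$$\mathbb P\{\sqrt n\,|T_{\delta'}(z_\ell)|_2>s\}\le C\min(1/d,\,d/s^2)\le C/s.$$
So $W=O_p(n^{-1/2})$, whether or not $d$ diverges. $\square$

### B.3 Proof of Lemma A3

For each choice of the factor indices involved, the deviation is a multilinear form in at most $2m$ unit vectors. Choose a $1/(4m)$-net of the unit sphere of $\mathbb R^{d_j}$ with at most $(1+8m)^{d_j}$ points. Replacing the arguments by net points, one at a time, changes the form by at most half its supremum. The supremum is therefore at most twice the maximum over the nets.

This maximum involves at most $(1+8m)^{2\sum_jd_j}$ pairs of regular series. Apply Lemma A1 with $u=\{1+2\log(1+8m)\}\sum_jd_j$. By a union bound, the supremum is at most $C\eta(u)$ outside an event of probability $C\exp(-\sum_jd_j)$. Since $\max_jd_j\to\infty$, this probability tends to zero and $\eta(u)\lesssim L_n$. $\square$
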